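# How Strong a Brake? The Approximation Gaps of Explicit and Conformal Equilibrium Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium matching (EqM) regresses a time-invariant field onto a denoising target. Querol, Hayashi, and Nagahara proved that an energy gradient $\nabla E$ has a positive approximation gap *if* the optimal field has nonzero curl, and proposed conformal fields $m\nabla E$ as a remedy. We determine when this gap occurs and how much of it the gain $m$ removes. For bounded data and the truncated schedule, the gap vanishes if and only if the data distribution is rotation invariant. For gains with $\sup m/\inf m\le K$, we give an exact dual formula for the gap. It is at most $4K/(K+1)^2$ times the gap without a gain, so unrestricted conformal fields have no gap, despite the Frobenius obstruction. The rate $1/K$ is sharp: in dimension at least three, a finite dataset has a gap of exactly this order unless it lies on a line through the origin.

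## I. Introduction

EqM [2] generates samples by following one vector field that never observes the noise level. Parameterizing this field as a gradient (EqM-E) provides an explicit energy, but restricts what can be learned.

Querol et al. [1] identified the resulting bias. Their positive-gap theorem [1, Prop. 3] states that EqM-E has positive excess loss if the Jacobian of the optimal field is asymmetric at some point. They check this hypothesis numerically for a planar Gaussian, and analytically for a point mass with two noise levels. They then introduce conformal EqM (CEqM), with fields $m\nabla E$, and characterize local representability by the Frobenius condition [1, App. F].

This leaves two questions. Which data distributions have a positive gap? And does the Frobenius obstruction give CEqM a gap of its own? We contribute the following.

1. For bounded data, we replace the hypothesis on the optimal field by a necessary and sufficient condition on the data (Theorem 1).
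2. We extend the positive-gap theorem to gains of any finite range $K$, with an exact formula and matching bounds of order $1/K$ (Theorem 2).
3. We determine which finite datasets have a positive conformal gap for every $K$, in every dimension $D\ge3$ (Theorem 3).

## II. Related Work

### A. Noise-Unconditional Generative Models

Sahraee-Ardakan et al. [3] split the optimal field into a rescaled gradient, a covariance correction, and a linear drift. Lee et al. [4] prove that time-independent flow matching is an exact transport for suitable singular targets, and relate its gradient-constrained version to a weighted Beckmann problem. Our question is instead how far the optimal field lies from a given model class.

### B. Conservativity of Learned Fields

Barco et al. [5] learn an energy by projecting a velocity field onto gradients. Franz et al. [6] show that the fields of drifting models need not be conservative. The closest work is [1], whose setting we adopt. We also use its observation that a zero gap forces zero curl.

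### C. Integrating Factors and Relaxation

Briane and Milton [7] study the exact representation of divergence-free fields as $m\nabla E$, using Frobenius' theorem and integration along flows. Our proof of Theorem 2 uses convex duality and layered constructions, both classical in optimal design [8], [9]. Its limiting constant is in the spirit of Sullivan's duality between cycles and closed forms [10]. The continuation step in Theorem 1 rests on the classical connection formula for parabolic cylinder functions, which we derive in the form needed.

## III. Preliminaries

### A. Equilibrium Matching

Let $x\sim\mu$ on $\mathbb R^D$ have finite second moment and mean $\bar x$. Draw $\epsilon\sim\mathcal N(0,I)$ and $\gamma\sim\mathcal U[0,1]$ independently of $x$ and of each other. Let $q$ be the density of $x_\gamma=\gamma x+(1-\gamma)\epsilon$. The EqM loss is minimized by
$$F(z)=\mathbb E[c(\gamma)(\epsilon-x)\mid x_\gamma=z].$$
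The excess loss of a field is half its squared distance to $F$ in $\mathcal H=L^2(q;\mathbb R^D)$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$.

We take the schedule $c$ to be continuous, positive on $[0,1)$, zero at $1$, and affine on $[0,a]$ and on $[a,1]$, for some $a\in(0,1)$. It is *kinked* if the two slopes differ, and *linear* otherwise. The truncated schedule $c(\gamma)=\lambda\min\{1,(1-\gamma)/(1-a)\}$, which is the main example of [1], is kinked.

### B. Explicit and Conformal Energies

Let $\mathcal G=\{\nabla E:E\in C^2(\mathbb R^D),\ \nabla E\in\mathcal H\}$. For $K\ge1$, define
$$\mathcal L_K=\inf\Big\{\tfrac12\|m\nabla E-F\|^2:\ \nabla E\in\mathcal G,\ m\in C^1,\ K^{-1}\le m\le1\Big\}.$$
Constants can be moved between $m$ and $E$, so this covers all positive gains with $\sup m/\inf m\le K$. The gap of EqM-E, called $\mathcal L_{\rm cons}$ in [1], is $\mathcal L_1$.

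We identify vectors with one-forms. Thus $dF$ is the curl, with entries $\partial_iF_j-\partial_jF_i$, and the Frobenius condition is $F\wedge dF=0$.

## IV. When Explicit Equilibrium Matching Is Exact: Only for Rotation-Invariant Data

**Theorem 1 (Zero gap forces symmetry).** *Let $D\ge2$ and let $\mu$ have bounded support.*

*(i) For a kinked schedule, $\mathcal L_1=0$ if and only if $\mu$ is invariant under the orthogonal group $O(D)$.*

*(ii) For a linear schedule, the same equivalence holds when $\bar x=0$. In general, $\mathcal L_1=0$ implies invariance under every orthogonal map fixing $\bar x$.*

In particular, under the truncated schedule, every finite dataset other than $\{0\}$ has a positive gap. The kink cannot be dropped from (i). As noted in [1], a point mass at $x_1$ with $c(\gamma)=1-\gamma$ gives the gradient field $F(z)=z-x_1$.

The proof (Appendix C) reads the moments of $\mu$ from the field far from the data. This gives symmetry about the axis through the mean, but does not show that the mean vanishes. For that we use the kink, whose effect on the far field is exponentially small, and analytic continuation in the radius.

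## V. How Much the Gain Helps

### A. The Gap at Every Gain Range

For $\tau\in\mathcal H$, put $\Delta_\tau=\tau\cdot F-\frac12|\tau|^2$, and define
$$\mathcal C=\sup\{\langle\tau,F\rangle:\ \tau\in\mathcal G^\perp,\ \Delta_\tau\ge0\text{ a.e.}\}.$$
For $\tau\in\mathcal G^\perp$, the current $q\tau$ is divergence free. So $\mathcal C$ measures how much work $F$ can do on a circulating current that nowhere runs against it.

**Theorem 2 (The conformal gap).** *For every $D$, every $\mu$ with finite second moment, and every $K\ge1$,*
$$\mathcal L_K=\frac K{(K+1)^2}\max_{\tau\in\mathcal G^\perp}\mathbb E_q\Big[\tau\cdot F+\min\{\Delta_\tau/K,\ K\Delta_\tau\}\Big].\tag{1}$$
*The quantity $(K+1)^2\mathcal L_K/K$ is nonincreasing in $K$ and tends to $\mathcal C$. In particular,*
$$\frac K{(K+1)^2}\,\mathcal C\ \le\ \mathcal L_K\ \le\ \frac{4K}{(K+1)^2}\,\mathcal L_1,\qquad\lim_{K\to\infty}K\mathcal L_K=\mathcal C.\tag{2}$$
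*If $F$ is $C^1$ near a point where $F\wedge dF\ne0$, then $\mathcal C>0$.*

The proof (Appendix D) applies to any target in $\mathcal H$, so it does not depend on the schedule.

Any range $K>1$ strictly reduces a positive gap. The gain reported in [1] varies by a factor of about $100$ during sampling, and (2) gives $\mathcal L_{100}\le0.04\,\mathcal L_1$ for all data. With no bound on the range, the infimum of the excess loss is zero, even when $F$ has no local integrating factor.

### B. A Dichotomy for Finite Datasets

**Theorem 3 (The rate is attained).** *Let $D\ge3$, let $\mu$ have finite support, and let the schedule be kinked or linear.*

*(i) If the support lies on no line through the origin, then $\mathcal C>0$. Hence $\mathcal L_K>0$ for every $K$, and $\mathcal L_K\sim\mathcal C/K$.*

*(ii) If the support lies on such a line, then $\mathcal L_K=0$ for all sufficiently large $K$.*

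*Moreover, $\mathcal C>0$ on a weakly open and dense set of probability measures on any closed ball of $\mathbb R^D$.*

The proof is in Appendix E. Table I summarizes the results.

**Table I.** Gaps for a kinked schedule and $D\ge3$.

| Data | EqM-E | CEqM with range $K$ |
|---|---|---|
| Bounded and rotation invariant | zero | zero |
| Finite, on a line through $0$, other than $\{0\}$ | positive | zero for large $K$ |
| Finite, on no line through $0$ | positive | $\sim\mathcal C/K$ with $\mathcal C>0$ |

## VI. Conclusion

For bounded data and a kinked schedule, rotation invariance is the only way for EqM-E to avoid an approximation gap. For CEqM, the gap is governed by the range of the gain, and generically decays as its reciprocal when $D\ge3$.

These results concern the population loss. The approximations in Theorem 2 oscillate rapidly, and we make no claim about their sample quality or the network size they require. We leave open the classification in Theorem 1 for unbounded data, and for uncentered data under the linear schedule.

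## Appendix A. Notation and the Optimal Field

Let $\varphi$ be the standard Gaussian density, and put
$$t=\frac1{1-\gamma},\qquad t_a=\frac1{1-a},\qquad k(t)=t\,c(1-1/t),\qquad h=z-x.$$
The function $k$ is positive and continuous. It is affine on $[1,t_a]$ and equals a constant $k_\infty$ afterwards. We write $c_0=c(0)=k(1)$.

If $x_\gamma=z$, then $\epsilon=x+th$, so the target is $k(t)h$. The density of $x_\gamma$ given $(x,\gamma)$ is $t^D\varphi(x+th)$, and $d\gamma=dt/t^2$. Define
$$I[f](z)=\int\!\!\int_1^\infty f\,t^{D-2}\varphi(x+th)\,dt\,\mu(dx).$$
Then
$$q=I[1],\qquad J:=qF=I[kh].\tag{3}$$
The levels $\gamma\le1/2$ contribute a positive continuous function to $q$. Hence $q$ is bounded away from zero on compact sets.

For bounded data, fix $M>0$ with $|x|\le M$ on the support. Off the support, the integrals converge locally uniformly in a complex neighborhood, so $q$, $J$, and $F$ are real analytic there. We have $\nabla_z\log\varphi(x+th)=-t^2z+t(t-1)x$. Thus, for $f=f(t)$ of polynomial growth,
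$$dq=-I[t^2]z+I[t(t-1)x],\qquad dI[fh]=z\wedge I[ftx].\tag{4}$$
With the bilinear expression $\mathcal B(q,J)=q\,dJ-dq\wedge J$, it follows that
$$q^2\,dF=\mathcal B(q,J),\qquad q^2F\wedge dF=z\wedge I[kx]\wedge I[ktx].\tag{5}$$

We will use the entire functions
$$H_j(v)=\int_0^\infty u^je^{-uv-u^2/2}\,du,\qquad j=0,1,\dots$$
They are positive on $\mathbb R$ and bounded on $\operatorname{Re}v\ge0$. Dot products of complex vectors are bilinear.

## Appendix B. The Field Far from the Data

Write $z=r\theta$ with $|\theta|=1$. All estimates as $r\to\infty$ are uniform in $\theta$.

**Lemma 1 (Far field).** *Let $f$ be continuous and piecewise polynomial on $[1,\infty)$, with finitely many pieces, and let $j\in\{0,1\}$. For $r\ge1$ and $|x|<r/4$,*
$$\int_1^\infty(t-1)^jf(t)\,t^{D-2}\varphi(x+th)\,dt=r^{-2j-2}\varphi(z)\,G(x/r).$$
*Here $G$ depends on $r$ and $\theta$, is holomorphic on $\{w\in\mathbb C^D:|w|<1/4\}$, and satisfies uniformly there*
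$$G(w)=f(1)(1-\theta\cdot w)^{-j-1}+O(r^{-2}).$$

*Proof.* Use $x+th=z+(t-1)h$ and substitute $t=1+v/r^2$. This gives
$$G(w)=\int_0^\infty v^jf(t)t^{D-2}\exp\Big(-v(1-\theta\cdot w)-\frac{v^2}{2r^2}(\theta-w)\cdot(\theta-w)\Big)dv.$$
For $|w|<1/4$, we have $\operatorname{Re}(1-\theta\cdot w)>3/4$ and $\operatorname{Re}[(\theta-w)\cdot(\theta-w)]>0$. Also $|e^{-\zeta}-1|\le|\zeta|$ when $\operatorname{Re}\zeta\ge0$. Hence the integrand differs from $v^jf(1)e^{-v(1-\theta\cdot w)}$ by at most $r^{-2}e^{-3v/4}$ times a fixed polynomial in $v$. ∎

For bounded data and such $f$, the lemma gives
$$I[fh]/q=O(r),\qquad I[fx]/q=f(1)\bar x+o(1).\tag{6}$$
Together with (4), it also gives
$$d\log(q/\varphi)=-\alpha z+\beta,\qquad\alpha=\frac{I[t^2-1]}q=\frac{2+o(1)}{r^2},\qquad\beta=\frac{I[t(t-1)x]}q=\frac{\bar x+o(1)}{r^2}.\tag{7}$$

We also need a standard uniqueness fact.

**Lemma 2.** *Let $g$ be holomorphic and of polynomial growth on $\operatorname{Re}r\ge R>0$. If $g(r)=O(e^{-\delta r^2})$ on the real axis for some $\delta>0$, then $g\equiv0$.*

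*Proof.* After division by a power of $r$, assume $|g|\le1$. The Phragmén–Lindelöf principle says that a holomorphic function of order less than $p$ on a sector of angle $\pi/p$ is bounded by its supremum on the sides. For $n>0$, apply it to $e^{n(r-R)}g(r)$ on the two quadrants with vertex $R$. This shows that the function is bounded. Applying it again on the half-plane gives the bound $1$. Let $n\to\infty$. ∎

## Appendix C. Proof of Theorem 1

Suppose $\mu$ is $O(D)$-invariant. By (3), $F(Oz)=OF(z)$, so $F(z)=f(|z|)z/|z|$ for a scalar function $f$. Approximate $f$ by functions in $C_c^\infty(0,\infty)$, in $L^2$ of the law of $|x_\gamma|$. The resulting fields are smooth gradients, so $\mathcal L_1=0$.

Conversely, suppose $\mathcal L_1=0$. Then $F$ is an $L^2_{\rm loc}$ limit of gradients. As in [1, Prop. 3], its distributional curl vanishes. Hence
$$\mathcal B(q,J)=0\qquad\text{for }|z|>M.\tag{8}$$

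### Step 1: Symmetry about the mean

Let $O$ be orthogonal with $O\bar x=\bar x$, and let $\mu'$ be the image of $\mu$ under $O$. Its optimal field $F'(z)=OF(O^\top z)$ is also curl free.

Suppose $\mu'\ne\mu$. Compactly supported measures are determined by their moments, so there is a least degree $n$ at which the moments differ. The means agree, so $n\ge2$. Put
$$P(z)=\int(x\cdot z)^n\,(\mu-\mu')(dx)\not\equiv0.$$
Let $G_1$ and $G_k$ be the functions of Lemma 1 for $j=0$ and $f=1,k$. With $w=x/r$,
$$F(r\theta)=r\,\frac{\int(\theta-w)G_k(w)\,\mu(dx)}{\int G_1(w)\,\mu(dx)}.$$
The numerator of the fraction is $c_0\theta+O(1/r)$, and the denominator is $1+O(1/r)$. The same holds for $\mu'$.

Expand both integrands in $w$, and integrate against $\mu-\mu'$. Terms of degree less than $n$ contribute zero. By Lemma 1 and Cauchy's estimates, the terms of degree $n$ are
$$c_0\big[(\theta\cdot w)^n\theta-(\theta\cdot w)^{n-1}w\big]\qquad\text{and}\qquad(\theta\cdot w)^n,$$
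up to $O(r^{-2}|w|^n)$, and the remainders are $O(|w|^{n+1})$. So, up to $O(r^{-n-1})$, the numerators differ by $c_0r^{-n}[P(\theta)\theta-\nabla P(\theta)/n]$ and the denominators by $r^{-n}P(\theta)$. Therefore
$$(F-F')(r\theta)=-\frac{c_0}n\,r^{1-n}\nabla P(\theta)+O(r^{-n}).$$

As $R\to\infty$, the curl-free fields $R^{n-1}(F-F')(Rz)$ thus converge to $-\frac{c_0}n|z|^{2-2n}\nabla P(z)$, locally uniformly on $\mathbb R^D\setminus\{0\}$. The limit is curl free, which means $(2-2n)\,z\wedge\nabla P=0$. Hence $P$ is constant on the unit sphere. Its spherical mean is zero, because $\mu'$ is an orthogonal image of $\mu$. So $P\equiv0$, a contradiction.

Thus $\mu$ is invariant under every orthogonal map fixing $\bar x$. This proves (ii). For (i), it remains to show that a kinked schedule forces $\bar x=0$. Rescale the schedule so that $c(a)=1$.

### Step 2: The kink allows a change of schedule

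For $j\ge0$ and $\rho=|h|$,
$$\int_1^\infty(t-1)^j\varphi(x+th)\,dt=\varphi(z)\,\rho^{-j-1}H_j(z\cdot h/\rho).\tag{9}$$
Fix $\theta$, and now let $r$ be complex with $|r|>4M$. With the principal square root,
$$\rho=r\big(1-2\theta\cdot x/r+|x|^2/r^2\big)^{1/2}\tag{10}$$
is single valued, holomorphic, and nonzero. Moreover $z\cdot h/\rho=r+O(1)$, uniformly for $|x|\le M$.

Consequently, for every polynomial $f(t,x,z)$, the function $I[f](r\theta)$ extends holomorphically to $|r|>4M$. Since $H_j$ is bounded on the right half-plane, $e^{r^2/2}I[f](r\theta)$ has polynomial growth on some half-plane $\operatorname{Re}r\ge R$.

Let $c_1$ be the affine function that agrees with $c$ on $[0,a]$. Define $k_1$ and $J_1=I[k_1h]$ from $c_1$ as in Appendix A. Then $k_1$ is a polynomial. By (4), each component of
$$g(r)=e^{r^2}\mathcal B(q,J_1)(r\theta)$$
is holomorphic on $|r|>4M$ and has polynomial growth on the half-plane.

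For real $r$, (8) gives $\mathcal B(q,J_1)=\mathcal B(q,J_1-J)$, and $J_1-J$ involves only $t\ge t_a$. For $r\ge2M$ we have $z\cdot h\ge r^2/2$, and so
$$\varphi(x+th)\le\varphi(z)e^{-(t-1)r^2/2}.$$
It follows that $g(r)=O(e^{-\delta r^2})$ for some $\delta>0$. Lemma 2 gives $\mathcal B(q,J_1)=0$ for $|z|>4M$.

Now let $c^\sharp(\gamma)=c(\min\{\gamma,a\})$, with associated $k^\sharp$ and $J^\sharp$. Both $c-c_1$ and $c^\sharp-c_1$ are multiples of $(\gamma-a)_+$. The first multiple is nonzero because $c$ is kinked. So $c^\sharp$ is a linear combination of $c$ and $c_1$, and
$$\mathcal B(q,J^\sharp)=0\qquad\text{for }|z|>4M.\tag{11}$$
Since $k^\sharp(t)=t$ for $t\ge t_a$, the difference $J^\sharp-I[th]$ is an entire function of $z$.

### Step 3: Continuation to negative radius

Let $\tilde I$ be defined like $I$, but with $t$ ranging over all of $\mathbb R$. Put $\tilde q=\tilde I[1]$ and $\tilde J=\tilde I[th]$. The formulas (4) hold for $\tilde I$ too.

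Write (11) in the direction $-\theta$, expressing the derivatives by (4), and continue it to the radius $-r$, where $r>4M$. The point is again $z=r\theta$, but (10) now gives $\rho=-|h|$. The right side of (9) becomes
$$(-1)^{j+1}\int_0^\infty s^j\varphi(z-sh)\,ds=-\int_{-\infty}^1(t-1)^j\varphi(x+th)\,dt.$$
So the continuation replaces $I[f]$ by $I[f]-\tilde I[f]$ for polynomial $f$, and leaves entire functions of $z$ unchanged. We obtain $\mathcal B(q-\tilde q,J^\sharp-\tilde J)=0$. By (11), this reads
$$\mathcal B(\tilde q,\tilde J)=\mathcal B(q,\tilde J)+\mathcal B(\tilde q,J^\sharp).\tag{12}$$

The substitution $t=u/r$ gives, for $l\ge0$ and polynomial $f$,
$$\tilde I[t^lf(x)]=r^{1-D-l}\int f(x)\int_{\mathbb R}u^{D-2+l}\varphi\big(x+u(\theta-x/r)\big)\,du\,\mu(dx).\tag{13}$$
The double integral is jointly analytic in $(\theta,1/r)$ near $1/r=0$. These functions therefore have convergent expansions in $1/r$, which may be differentiated termwise.

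Along each ray, the left side of (12) is thus a convergent Laurent series in $1/r$. The right side decays faster than every power of $r$. Both sides must vanish for large $r$.

By (4), $d\tilde J+z\wedge\tilde J=z\wedge\tilde I[t(t-1)x]=z\wedge d\tilde q$. Dividing the right side of (12) by $q$ therefore gives
$$\Big(z+\frac{J^\sharp}q\Big)\wedge d\tilde q+\tilde q\;z\wedge\frac{I[k^\sharp tx]}q=d\log(q/\varphi)\wedge\tilde J.\tag{14}$$

### Step 4: The mean is zero

Suppose $\bar x\ne0$. By (13), we can write
$$\tilde q=\sum_{\nu\ge D-1}r^{-\nu}\tilde q_\nu(\theta),\qquad\tilde I[t]=r^{-D}(W(\theta)+o(1)),\qquad\tilde I[tx]=r^{-D}(T(\theta)+o(1)),$$
where
$$\tilde q_{D-1}=\int\!\!\int_{\mathbb R}u^{D-2}\varphi(x+u\theta)\,du\,\mu(dx),\qquad W=\int\!\!\int_{\mathbb R}u^{D-1}\varphi(x+u\theta)\,du\,\mu(dx).$$
Using (7) and $\tilde J=\tilde I[t]z-\tilde I[tx]$, the right side of (14) is
$$r^{-D-1}\big(2\,\theta\wedge T-W\,\theta\wedge\bar x+o(1)\big).\tag{15}$$
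If the coefficients of $\tilde q$ with index below $\nu$ vanish identically, then $d\tilde q=O(r^{-\nu-1})$. By (6), the left side of (14) is then
$$r^{1-\nu}\big(c_0\,\tilde q_\nu\,\theta\wedge\bar x+o(1)\big).\tag{16}$$
The directions with $\theta\wedge\bar x\ne0$ are dense. Comparing (15) and (16) successively gives
$$\tilde q_{D-1}\equiv\tilde q_D\equiv\tilde q_{D+1}\equiv0.$$
For even $D$ this is a contradiction, because $\tilde q_{D-1}>0$.

Let $D$ be odd, so that $W>0$. We now know that $z\wedge d\tilde q=O(r^{-D-2})$. On the other hand,
$$z\wedge d\tilde q=z\wedge\tilde I[(t^2-t)x]=-r^{1-D}(\theta\wedge T+o(1)).$$
Hence $\theta\wedge T=0$. Comparing (15) and (16) at $\nu=D+2$ gives $\tilde q_{D+2}=-W/c_0<0$. So $\tilde q$ is negative on all large spheres. We finish by showing that its mean on each such sphere is zero.

Averaging $\tilde q$ over the sphere amounts to replacing $\mu$ by its rotational average. By radial mollification, it suffices to show that $\tilde q(z)=0$ when $\mu$ has a continuous radial density $p$ supported in $|x|\le2M<|z|$. In polar coordinates $x=z-s\omega$, with $u=st$,
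$$\tilde q(z)=\int_{S^{D-1}}\int_0^\infty p(z-s\omega)\int_{\mathbb R}u^{D-2}\varphi(z-s\omega+u\omega)\,du\,ds\,d\omega.$$
Each ray from $z$ either misses the ball $|x|\le2M$ or meets it in a full chord. Reflect $x$ in the hyperplane $\omega^\perp$, and replace $u$ by $-u$. This preserves the chord, $p(x)$, and $\varphi(x+u\omega)$, but changes the sign of $u^{D-2}$. So the integral vanishes for each $\omega$.

This contradiction proves $\bar x=0$, and Step 1 gives $O(D)$-invariance. ∎

## Appendix D. Proof of Theorem 2

For $u>0$, put $\ell_u(\sigma)=u\,\sigma\cdot F-\frac12u^2|\sigma|^2$, and define
$$V_K=\max_{\sigma\in\mathcal G^\perp}\mathbb E_q\min\{\ell_1(\sigma),\ell_K(\sigma)\}.$$
The maximum exists because the functional is concave, continuous, and tends to $-\infty$ as $\|\sigma\|\to\infty$. We first show that $\mathcal L_K=V_K$.

### Step 1: Lower bound

Let $(E,m)$ be admissible, and put $u=1/m\in[1,K]$. Expanding $\frac12|m\nabla E-F+u\sigma|^2\ge0$ gives
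$$\tfrac12|m\nabla E-F|^2\ge-\sigma\cdot\nabla E+\ell_u(\sigma).$$
Since $\ell_u$ is concave in $u$, it is at least $\min\{\ell_1,\ell_K\}$. Integrating with $\sigma\in\mathcal G^\perp$ gives $\mathcal L_K\ge V_K$.

### Step 2: An optimal mixture of two gains

For measurable $\vartheta:\mathbb R^D\to[0,1]$ and $\sigma\in\mathcal G^\perp$, let
$$\Phi(\vartheta,\sigma)=\mathbb E_q[(1-\vartheta)\ell_1(\sigma)+\vartheta\ell_K(\sigma)].$$
Sion's theorem [11] allows minimum and supremum to be exchanged for a separately continuous convex-concave function on convex sets, when the minimizing variable ranges over a compact set. It applies here with the weak-* topology on $\vartheta$. Hence $V_K=\min_\vartheta\sup_\sigma\Phi$.

Fix a minimizing $\vartheta$. Let $\sigma$ maximize the strongly concave quadratic $\Phi(\vartheta,\cdot)$, and put $\xi_u=u(F-u\sigma)$. The first-order condition is
$$g:=(1-\vartheta)\xi_1+\vartheta\xi_K\in\overline{\mathcal G}.$$
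From $\langle g,\sigma\rangle=0$ we get $V_K=\frac12\mathbb E_q[(1-\vartheta+\vartheta K^2)|\sigma|^2]$. With $b=\xi_K-\xi_1$, this says that $V_K$ equals
$$\mathcal R(g,b,\vartheta):=\tfrac12\mathbb E_q\Big[(1-\vartheta)\,|g-\vartheta b-F|^2+\vartheta\,\big|K^{-1}(g+(1-\vartheta)b)-F\big|^2\Big].$$

### Step 3: Realizing the mixture by thin layers

We claim that $\mathcal L_K\le\mathcal R(g,b,\vartheta)$ for all $g\in\overline{\mathcal G}$, $b\in\mathcal H$, and measurable $\vartheta$ with values in $[0,1]$.

The functional $\mathcal R$ is continuous under norm convergence of $g,b$ and almost everywhere convergence of $\vartheta$. So we may assume that $g=\nabla E_0\in\mathcal G$. We may also assume that $b$ and $\vartheta$ vanish outside finitely many disjoint open cubes and are constant on each, with $b\ne0$ and $0<\vartheta<1$.

On each cube, choose a smooth compactly supported cutoff $0\le\chi\le1$. Choose also a smooth $1$-periodic function $0\le\eta\le1$ with mean $\vartheta$, and a periodic primitive $S$ of $\eta-\vartheta$. Set
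$$E_n=E_0+n^{-1}\chi\,S(nb\cdot z),\qquad m_n=1-(1-K^{-1})\chi\,\eta(nb\cdot z).$$
Outside the cubes, set $E_n=E_0$ and $m_n=1$. This pair is admissible, and
$$\nabla E_n=g+\chi\,(\eta(nb\cdot z)-\vartheta)\,b+O(1/n).$$
By the Riemann–Lebesgue lemma for periodic functions, its loss on the cube converges to
$$\frac12\int q\int_0^1\Big|\big(1-(1-K^{-1})\chi\eta(s)\big)\big(g+\chi(\eta(s)-\vartheta)b\big)-F\Big|^2ds\,dz.$$
Let $\chi\to1$ and $\eta\to\mathbf 1_{[0,\vartheta)}$ almost everywhere. By dominated convergence, this expression tends to the cube's contribution to $\mathcal R$. The claim follows, and $\mathcal L_K=V_K$.

### Step 4: Dependence on $K$

For $\sigma=\tau/(K+1)$,
$$\frac{(K+1)^2}K\ell_1(\sigma)=\tau\cdot F+\frac{\Delta_\tau}K,\qquad\frac{(K+1)^2}K\ell_K(\sigma)=\tau\cdot F+K\Delta_\tau.$$
This proves (1). Write $v_K=(K+1)^2\mathcal L_K/K$. We have $\min\{\Delta/K,K\Delta\}=\Delta^+/K-K\Delta^-$, so $v_K$ is nonincreasing. Restricting to $\Delta_\tau\ge0$ gives $v_K\ge\mathcal C\ge0$.

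Let $\tau_K$ be a maximizer in (1). The minimum in (1) is at most $\Delta_\tau$, so
$$0\le v_K\le2\langle\tau_K,F\rangle-\tfrac12\|\tau_K\|^2.$$
Hence $\|\tau_K\|\le4\|F\|$. Since $\Delta_\tau\le\frac12|F|^2$, we also have
$$0\le v_K\le\langle\tau_K,F\rangle+\frac{\|F\|^2}{2K}-K\,\mathbb E_q\Delta_{\tau_K}^-.$$
Thus $\mathbb E_q\Delta^-_{\tau_K}\to0$. Take a weak limit $\tau\in\mathcal G^\perp$ along a sequence $K\to\infty$. The functional $\mathbb E_q\Delta_\tau^-$ is convex and continuous, hence weakly lower semicontinuous. So $\Delta_\tau\ge0$ almost everywhere, and
$$\lim_{K\to\infty} v_K\le\langle\tau,F\rangle\le\mathcal C.$$
Together with $v_1=4\mathcal L_1$, this proves (2).

### Step 5: Failure of the Frobenius condition

Suppose $F\wedge dF\ne0$ at a point. Choose three coordinates in which its component is nonzero. Let $\operatorname{curl}$ denote the usual curl in these coordinates, padded with zeros. For a suitable sign, $\pm F\cdot\operatorname{curl}F\ge\delta>0$ on a small ball.

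Take a nonzero smooth $\psi$ with compact support in that ball, and put $X=\pm\operatorname{curl}(\psi^2F)$. Integration by parts gives $\int X\cdot\nabla E\,dz=0$ for every $E\in C^2$. The product rule gives
$$X\cdot F\ge\delta\psi^2,\qquad|X|\le A|\psi|$$
for some constant $A$. Put $\tau=\varepsilon X/q$, with $\varepsilon>0$ so small that $\varepsilon A^2\le2\delta q$ on the ball. Then $\tau\in\mathcal G^\perp$ and $\Delta_\tau\ge0$. Hence $\mathcal C\ge\varepsilon\delta\int\psi^2\,dz>0$. ∎

## Appendix E. Proof of Theorem 3

Write $\mu=\sum_{i=1}^Np_i\delta_{x_i}$, with distinct $x_i$ and $p_i>0$. For $l=0,1,2$, define
$$B_{i,l}(z)=p_i\int_1^\infty k(t)\,t^{D-2+l}\varphi(x_i+t(z-x_i))\,dt.$$
These functions are positive and real analytic away from $x_i$. Substituting $u=\varrho t$ gives, uniformly in unit vectors $\theta$,
$$B_{i,l}(x_i+\varrho\theta)\sim p_ik_\infty\varphi(x_i)\,\varrho^{1-D-l}H_{D-2+l}(x_i\cdot\theta)\qquad(\varrho\downarrow0).\tag{17}$$

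### A. The Frobenius Condition Forces Collinearity

Suppose $F\wedge dF=0$ off the support. We show that the support lies on a line through the origin. By Theorem 2, this proves (i).

We may assume $x_1\ne0$. Put
$$U=\sum_{i\ge2}B_{i,0}x_i,\qquad V=\sum_{i\ge2}B_{i,1}x_i,\qquad\omega_U=z\wedge x_1\wedge U,\qquad\omega_V=z\wedge x_1\wedge V.$$
These are analytic near $x_1$. By (5),
$$B_{1,1}\,\omega_U-B_{1,0}\,\omega_V=z\wedge U\wedge V.\tag{18}$$

Suppose $z\wedge x_1\ne0$, and let $U^\perp,V^\perp$ be the components of $U,V$ orthogonal to $z$ and $x_1$. Then $|\omega_U|=|z\wedge x_1||U^\perp|$, and likewise for $V$. Therefore
$$|z\wedge U\wedge V|\le|z|\big(|U^\perp||V|+|U||V^\perp|\big)=\frac{|z|\big(|\omega_U||V|+|U||\omega_V|\big)}{|z\wedge x_1|}.\tag{19}$$

We claim that $\omega_U$ vanishes near $x_1$. If not, take the lowest Taylor order $j$ of the pair $(\omega_U,\varrho\,\omega_V)$ at $z=x_1+\varrho\theta$. Then
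$$\omega_U=\varrho^jP(\theta)+O(\varrho^{j+1}),\qquad\varrho\,\omega_V=\varrho^jQ(\theta)+O(\varrho^{j+1}),$$
where $P,Q$ are polynomials with values in three-forms, not both zero on the sphere.

Fix $\theta$ not parallel to $x_1$. Then $|z\wedge x_1|=\varrho|\theta\wedge x_1|$, so (19) bounds the right side of (18) by $O(\varrho^{j-2})$. Multiply (18) by $\varrho^{D-j}$ and let $\varrho\to0$. Since $D\ge3$, (17) gives
$$H_{D-1}(x_1\cdot\theta)\,P(\theta)=H_{D-2}(x_1\cdot\theta)\,Q(\theta).$$
By continuity, this holds on the whole sphere. In particular $P\not\equiv0$ there.

Take the inner product with $P(\theta)$, and average over the orthogonal maps fixing $x_1$. On the unit sphere, an invariant polynomial is a polynomial in $v=x_1\cdot\theta$. Thus
$$H_{D-1}(v)\,p(v)=H_{D-2}(v)\,\hat p(v)$$
for polynomials $p\not\equiv0$ and $\hat p$. This holds for $|v|\le|x_1|$, and hence for all $v$ by analyticity. So $H_{D-1}/H_{D-2}$ is a rational function.

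But this ratio is the mean of the density proportional to $u^{D-2}e^{-uv-u^2/2}$ on $(0,\infty)$. It tends to $0$ as $v\to+\infty$ and to $\infty$ as $v\to-\infty$. No rational function does this, which proves the claim.

By analyticity, $\omega_U=0$ on the connected set $\mathbb R^D\setminus\{x_2,\dots,x_N\}$. At $z=x_i+\varrho\theta$ with $i\ge2$, this reads
$$0=\varrho B_{i,0}\;\theta\wedge x_1\wedge x_i+O(1).$$
By (17), $\varrho B_{i,0}\to\infty$. Hence $\theta\wedge x_1\wedge x_i=0$ for every $\theta$. Since $D\ge3$, $x_i$ is a multiple of $x_1$. This proves (i).

### B. Generic Data

Finitely supported measures that lie on no line through the origin are weakly dense among the probability measures on a closed ball. For each of them, $z\wedge I[kx]\wedge I[ktx]$ is analytic and not identically zero on the connected complement of the support. It is therefore nonzero at some $z$ outside the ball.

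Its value at that point is weakly continuous in $\mu$. By (5) and Theorem 2, $\mathcal C>0$ on a weak neighborhood of each such measure.

### C. Collinear Data Need Only a Bounded Gain

Let $x_i=s_ie$ with $|e|=1$, and put $R=|z|^2/2$ and $y=e\cdot z$. Then
$$\varphi(x_i+t(z-x_i))=(2\pi)^{-D/2}\exp\big(-t^2R+t(t-1)s_iy-\tfrac12(t-1)^2s_i^2\big).$$
So $B_{i,l}$ depends only on $(R,y)$, and $\partial_RB_{i,0}=-B_{i,2}$. By (3),
$$F=\kappa\,(z-g(R,y)e),\qquad\kappa=\frac{I[k]}q\in[\min k,\max k],\qquad g=\frac{\sum_is_iB_{i,0}}{\sum_iB_{i,0}}.$$
The function $g$ is bounded. By (17), it is continuous on $R\ge y^2/2$, with value $s_i$ at $x_i$. For $R>y^2/2$,
$$\partial_Rg=-\frac{\sum_{i<j}(s_i-s_j)(B_{i,2}B_{j,0}-B_{i,0}B_{j,2})}{(\sum_iB_{i,0})^2}.$$
At distance $\varrho$ from a data point, this is $O(\varrho^{D-3})$ by (17), and hence bounded. At infinity, Lemma 1 gives $B_{i,2}/B_{i,0}=1+O(|z|^{-2})$, so it is $O(|z|^{-2})$. Therefore
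$$|\partial_Rg|\le\frac L{1+y^2}$$
for some constant $L$. Extend $g$ to the plane by setting $g(R,y)=g(y^2/2,y)$ for $R<y^2/2$. The same Lipschitz bound in $R$ holds.

Let $\mathcal E(R,y)$ be the value at $y=0$ of the solution of $dR/dy=g(R,y)$ through $(R,y)$. Grönwall's inequality gives
$$e^{-\pi L/2}\le\frac{\mathcal E(R',y)-\mathcal E(R,y)}{R'-R}\le e^{\pi L/2}.$$
Since $\mathcal E$ is constant along solutions and $g$ is bounded, $\mathcal E$ is also Lipschitz in $y$. Wherever it is differentiable, $\partial_y\mathcal E=-g\,\partial_R\mathcal E$.

Define $E(z)=\mathcal E(|z|^2/2,e\cdot z)$. The map $z\mapsto(R,y)$ is a submersion off the line $\mathbb Re$, so null sets have null preimages. For almost every $z$, we thus have
$$\nabla E=\partial_R\mathcal E\,(z-ge),\qquad F=m\nabla E,\qquad m=\kappa/\partial_R\mathcal E.$$
The range of $m$ is at most $K_0=e^{\pi L}\max k/\min k$, and $|\nabla E|=O(1+|z|)$. Mollifying $E$ and $m$ preserves these bounds and gives smooth pairs. Their fields converge to $F$ in $\mathcal H$ by dominated convergence. Hence $\mathcal L_K=0$ for all $K\ge K_0$, which proves (ii). ∎

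## References

[1] L. S. Querol, H. Hayashi, and H. Nagahara, "Give me a brake! Bridging implicit and explicit energy landscapes with conformal equilibrium matching," arXiv:2611.36846, 2026.

[2] R. Wang and Y. Du, "Equilibrium matching: Generative modeling with implicit energy-based models," arXiv:2510.02300, 2025.

[3] M. Sahraee-Ardakan, M. Delbracio, and P. Milanfar, "The geometry of noise: Why diffusion models don't need noise conditioning," arXiv:2602.18428, 2026.

[4] C.-K. Lee et al., "Beckmann transport models: From autonomous flows to one-step maps," arXiv:2608.01692, 2026.

[5] D. Barco et al., "Projected energy matching for generative 3D priors," arXiv:2607.07749, 2026.

[6] L. T. Franz, S. Hoffmann, T. Weiland, B. Schölkopf, and G. Martius, "Drifting fields are not conservative," arXiv:2604.06333, 2026.

[7] M. Briane and G. W. Milton, "Isotropic realizability of current fields in $\mathbb R^3$," arXiv:1409.7658, 2014.

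[8] R. V. Kohn and G. Strang, "Optimal design and relaxation of variational problems, I–III," *Comm. Pure Appl. Math.*, vol. 39, 1986.

[9] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*. North-Holland, 1976.

[10] D. Sullivan, "Cycles for the dynamical study of foliated manifolds and complex manifolds," *Invent. Math.*, vol. 36, pp. 225–255, 1976.

[11] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, pp. 171–176, 1958.
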